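# Hebbian learning with crosstalk beyond the stability limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the averaged Oja rule with a constant learning rate $\gamma$, a positive definite input correlation matrix $C$ and a symmetric error matrix $T$. Let $\mu>0$ and $\nu$ be the largest and smallest eigenvalues of $TC$. The known result for this model is local attraction to the principal eigenvector of $TC$, and it requires $\gamma\mu<1$.

We prove that the principal direction is still learned, in every dimension, when $\gamma\mu\le 3/2$ and $\gamma(\mu-\nu)<2$. The second condition follows from the first if $T$ is positive semidefinite. Under these conditions, almost every orbit either escapes to infinity or aligns exponentially fast with a principal eigenvector, although its length may vary chaotically. Inside an explicit ball of optimal radius, every initial vector with a nonzero principal component aligns.

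The constant $3/2$ cannot be replaced by $1.53$ in the statement about the ball, or by $1.55$ in the statement about almost every orbit. We do not determine the exact constants.

## 1 Introduction to the model and earlier results

A linear neuron with weights $w\in\mathbb R^n$ receives inputs with correlation matrix $C$. In the model of [EH], part of each Hebbian update leaks to other synapses, as described by an error matrix $T$. With Oja's normalization [O], averaging over the inputs gives

$$w_{k+1}=w_k+\gamma\left[TCw_k-(w_k^tCw_k)\,w_k\right],\qquad \gamma>0 .$$

Throughout, $C$ is symmetric positive definite and $T$ is symmetric. Then $TC$ is similar to $C^{1/2}TC^{1/2}$, so it is diagonalizable with real eigenvalues. We call the largest $\mu$ and the smallest $\nu$, and we assume $\mu>0$. Let $P$ be the projection onto the $\mu$-eigenspace along the other eigenspaces. The eigenvalue $\mu$ need not be simple.

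The main result of [EH], which also appears in [RCA], concerns a simple $\mu$. It says that the principal eigenvector, normalized by $w^tCw=\mu$, is up to sign the only hyperbolic attracting fixed point when $\gamma\mu<1$. For indefinite $T$ one must add the condition $\gamma(\mu-\nu)<2$ (see section 3). The dependence of the outcome on the inputs and the errors was studied further in [RA] and [Ra].

For $T=I$, the continuous-time flow was analyzed globally in [YHM]. The discrete rule was studied in [Z], which describes instability and chaos at large rates, and in [YYLT], which proves convergence on invariant sets for restricted rates.

Convergence to the fixed point cannot be typical once $\gamma\mu>1$. However, the performance of the neuron is measured in [EH] by an angle, so only the direction of $w_k$ matters.

**Definition.** An orbit *aligns* if it is bounded, $\inf_k\|Pw_k\|>0$, and $w_k-Pw_k\to0$ exponentially fast.

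Since $Pw_k$ is always a multiple of $Pw_0$, the angle between an aligned orbit and the line $\mathbb R Pw_0$ tends to zero exponentially.

After a linear change of variables, the rule is gradient descent for the symmetric rank-one approximation of a matrix. The closest results above the stability limit come from that subject.

- Chen and Bruna [CB] prove convergence to a 2-cycle in the scalar problem up to about $1.121$ times the limit. For a single ReLU neuron, they prove that the direction is learned while the norm oscillates, up to $1.1$ times the limit. For matrices they report period doubling numerically.
- Moon [M], building on [LM], treats two-factor gradient descent for a target of rank one. He proves approach to the balanced principal line, from almost every point of an explicit region, at rates up to twice the limit. His result for targets of higher rank requires equal nonzero singular values and a rate below the limit.
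- Oscillations in deep linear networks and transverse Lyapunov exponents are studied in [G] and [H].

The purpose of this paper is to treat an arbitrary spectrum, under the conditions

$$\gamma\mu\le \tfrac32,\qquad \gamma(\mu-\nu)<2. \tag{H}$$

Theorem 3.2 shows that almost every orbit then escapes or aligns, and gives an explicit ball in which every $w_0$ with $Pw_0\ne0$ aligns. The main difficulty comes from eigenvalues between $0$ and $\mu$, which a rank-one target does not have. Theorem 5.2 shows that such eigenvalues can destroy alignment just above $3/2$.

## 2 A dynamical analysis

We assume (H) in this section and the next. Put

$$a=\gamma\mu,\qquad b=1+a,\qquad d=1+\gamma\nu,\qquad u_k=\sqrt\gamma\,C^{1/2}w_k .$$

Then $u_{k+1}=(B-\|u_k\|^2I)u_k$, where $B=I+\gamma C^{1/2}TC^{1/2}$. By (H), $b\le5/2$ and the spectrum $X$ of $B$ lies in $(b-2,b]$.

For $x\in X$, let the *mass* $m_k(x)$ be the squared norm of the component of $u_k$ in the $x$-eigenspace. Following such masses is a classical device in the study of steepest descent [A]. We have

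$$m_{k+1}(x)=(x-s_k)^2m_k(x),\qquad s_k=\sum_{x\in X}m_k(x)=\gamma\,w_k^tCw_k. \tag{1}$$

On the principal eigenspace, $s_k$ follows the map $g(s)=s(b-s)^2$. Its maximum on $[0,b]$ is $R=g(b/3)=4b^3/27$. Expanding gives

$$g(s)-a=(a-s)\left[2a-1+(2-s)(s-a)\right],\qquad R-a=\frac{(2a-1)^2(a+4)}{27}. \tag{2}$$

Thus $a\le R<b$, $\ R-a\le 22/27$, and $R\le R_*:=125/54$.

Call a time $k$ *low* if $s_k\le a$, and *high* otherwise. Call an orbit *trapped* if time $0$ is low.

**Lemma 2.1.** *If $k$ is low, then $s_{k+1}\le g(s_k)$. If moreover $k+1$ is high, then $a>1/2$ and $k+2$ is low. Hence a trapped orbit has $s_k\le R$ for all $k$, and never has two consecutive high times.*

**Proof.** Write $l=s_k$, $h=s_{k+1}$, $p=a-l\ge0$ and $q=h-a$. For $x\in X$ we have $b+x-2l>2p$. Therefore

$$e(x):=\left[(b-l)^2-(x-l)^2\right]m_k(x)=(b-x)(b+x-2l)\,m_k(x)\ge0 .$$

The sum of these terms is $E:=g(l)-h$, which proves the first claim.

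Suppose $q>0$. By (2), $q+E=g(l)-a\le p(2a-1)$, so $p>0$ and $a>1/2$. Using also $g(l)\le R$, we get

$$q+E\le p(2a-1),\qquad q+E\le R-a\le\tfrac{11}{27}(2a-1). \tag{3}$$

Since $s_{k+2}=\sum_x (x-l)^2(x-h)^2m_k(x)$ and $g(h)=(b-h)^2\sum_x(x-l)^2m_k(x)$,

$$s_{k+2}=g(h)+\sum_x\beta(x)e(x),\qquad \beta(x)=\frac{(x-l)^2(2h-b-x)}{b+x-2l}. \tag{4}$$

We claim that $\beta(x)E\le q(2a-1-q)$ for every $x\in X$. The right side is positive by (3), so we may assume $x<2h-b$. Note that $2h-b-x\le2q$.

- If $x\le l$, then $0\le l-x\le1-p$, so $\beta(x)\le(1-p)q/p$. By (3), $\beta(x)E\le q(1-p)(2a-1)\le q(2a-1-q)$.
- If $x>l$, then $b+x-2l\ge2(x-l)$, so $\beta(x)\le q(x-l)\le q(2R-b)\le\frac{115}{54}q$. The claim follows from the second part of (3), because $\frac{115}{54}\cdot\frac{11}{27}<1$.

Now (2) and (4) give

$$s_{k+2}\le a-q\left[2a-1+(2-h)q\right]+q(2a-1-q)=a-q^2(3-h)<a.\qquad\square$$

At a high time, another component may gain on the principal one. The next lemma shows that neighboring times more than cancel this gain.

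**Lemma 2.2.** *Consider a trapped orbit with $m_0(b)>0$. Suppose that $m_k(x)\to0$ exponentially for every $x\in X$ with $x<1$. Then the orbit aligns.*

**Proof.** Fix $c\in X$ with $1\le c<b$. At time $k$, the ratio $m_k(c)/m_k(b)$ is multiplied by the square of $|c-s_k|/(b-s_k)$. Steps 1–4 show that the product of these factors decays exponentially.

**Step 1: Rescaling.** Put

$$\kappa=\frac5{2b}\ge1,\qquad \sigma_k=\kappa s_k,\qquad z=\kappa c\in[1,\tfrac52),\qquad \zeta=\frac{2z}5<1,$$

$$G(\sigma)=\sigma(\tfrac52-\sigma)^2,\qquad \rho(\sigma)=\frac{|z-\sigma|}{\frac52-\sigma}.$$

The factor at time $k$ is $\rho(\sigma_k)$. The function $G$ increases to $R_*$ on $[0,5/6]$ and decreases on $[5/6,5/2]$.

Since $\kappa g(s)=G(\kappa s)/\kappa^2$, we always have $\sigma_k\le R_*/\kappa^2$. Time $k$ is low exactly when $\sigma_k\le\frac52-\kappa$. In that case $\sigma_k\le\frac32$ and $\sigma_{k+1}\le G(\sigma_k)$. Also,

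$$\rho\le\zeta\ \text{ on }[0,z],\qquad \rho\le\max(\zeta,\tfrac12)\ \text{ on }[0,\tfrac32],\qquad \rho\le1\ \text{ on }[0,\tfrac74]. \tag{5}$$

If $z>9/4$, then $\rho(\sigma)\le0.35$ for $z\le\sigma\le R_*$. Every factor is then at most $\zeta$, and the decay follows. So assume $z\le9/4$, that is, $\zeta\le0.9$.

Call $k$ a *peak* if $\sigma_k>7/4$. For a peak write $H=\sigma_k$ and $L=\sigma_{k-1}$. By Lemma 2.1, time $k-1$ is low. Hence $H\le G(L)$, which gives $0.39<L<1.38$.

If any peak exists, then $R_*/\kappa^2>7/4$, so $\kappa<1.16$. Every time $j$ with $\sigma_j\le1$ is then low.

We will use three levels:

$$H_1=G(0.57)=2.123193,\quad H_2=G(0.67)=2.243763,\quad H_3=G(0.72)=2.281248 .$$

**Step 2: The times after a peak.** Let $H>H_1$, so that $0.57<L<1.13$. Apply (4) at time $k-1$. The terms $\beta(x)e(x)$ with $x<1$ are bounded multiples of $m_{k-1}(x)$, so they tend to zero. For $x\ge1$, put $\xi=\kappa x\ge1$. Then

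$$\kappa^2\beta(x)=\frac{(\xi-L)^2(2H-\frac52-\xi)}{\frac52+\xi-2L}.$$

If $\xi<L$, this is at most $0.13^2\cdot1.13/1.24<0.02$. If $\xi\ge L$, it is at most $\frac18(2R_*-\frac52-L)^2$, because

$$\frac{\xi-L}{\frac52+\xi-2L}\le\frac12,\qquad (\xi-L)(2H-\tfrac52-\xi)\le\frac{(2H-\frac52-L)^2}{4}.$$

So $\beta(x)\le0.31$ for all $x\ge1$. If $H>H_3$, then $L>0.72$ and $\beta(x)\le0.25$.

We also have $\kappa E\le R_*-H$ and $\kappa g(s_k)\le G(H)$, while

$$G(H_1)+0.31(R_*-H_1)<0.361,\qquad G(H_3)+0.25(R_*-H_3)<0.1176 .$$

Finally, $G(0.39)<7/4$ and $G(0.118)<0.67$. Thus every sufficiently late peak satisfies

$$\begin{aligned}
H>H_1&\ \Longrightarrow\ \sigma_{k+1}<0.39\ \text{ and $k+2$ is not a peak},\\
H>H_3&\ \Longrightarrow\ \sigma_{k+1}<0.118,\quad \sigma_{k+2}<0.67,\quad \sigma_{k+3}\le H_2 .
\end{aligned} \tag{6}$$

**Step 3: The factor $\rho(L)\rho(H)$.** If $z\ge H$, this factor is at most $\zeta^2\le0.81$.

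If $z\le L$, it is at most $\frac{L-1}{5/2-L}\cdot\frac{H-1}{5/2-H}$. For $1\le L\le1.2$ we have $H\le2.25$, and for $1.2\le L\le1.38$ we have $H\le2.028$. In both cases the factor is below $0.77$.

For the remaining case $L<z<H$, define

$$\Pi_j(L,H)=\max_{L\le t\le H}\ \frac{t-L}{\frac52-L}\cdot\frac{H-t}{\frac52-H}\cdot\Big(\frac{2t}5\Big)^j,\qquad j=0,1,2 .$$

Then $\rho(L)\rho(H)\zeta^j\le\Pi_j(L,H)$. The function $\Pi_j$ decreases in $L$ and increases in $H$.

We claim that $\Pi_j(L,G(L))$ increases on $[0.39,0.8]$. Put $y=\frac52-L$ and $U=y/(\frac52-G(L))$. The substitution $t=\frac52-vy$ gives

$$\Pi_j(L,G(L))=\max_{1/U\le v\le1}(1-v)(Uv-1)\big(1-\tfrac25vy\big)^j .$$

As $L$ increases, $y$ decreases. The derivative $dU/dL$ has the sign of $y^2(\frac52-2L)-\frac52$, which is at least $0.101$ on this interval. This proves the claim.

Let $L_0\in[0.39,0.8]$. Treating $L\le L_0$ and $L\ge L_0$ separately, we find that a peak with $H\le G(L_0)$ has $\Pi_j(L,H)\le\Pi_j(L_0,G(L_0))$. In the same way, every peak has $\Pi_j(L,H)\le\Pi_j(0.8,R_*)$.

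The maximizing $t$ is the larger root of $(j+2)t^2-(j+1)(L+H)t+jLH=0$. This gives:

| quantity | maximizing $t$ (rounded) | upper bound |
|---|---|---|
| $\Pi_0(0.57,H_1)$ | 1.3466 | 0.83 |
| $\Pi_1(0.67,H_2)$ | 1.6363 | 0.82 |
| $\Pi_1(0.72,H_3)$ | 1.6737 | 0.997 |
| $\Pi_1(0.8,R_*)$ | 1.7170 | 1.2 |
| $\Pi_2(0.8,R_*)$ | 1.8302 | 0.86 |

All five bounds exceed $0.81$. So they also bound $\rho(L)\rho(H)\zeta^j$ when $z\ge H$ or $z\le L$.

**Step 4: Blocks.** To each late peak $k$ we attach a block of consecutive times. The product of $\rho$ over the block is bounded using (5), (6) and the table.

1. If $H\le H_1$, take $\{k-1,k\}$. The product is at most $0.83$.
2. If $H_1<H\le H_2$, take $\{k-1,k,k+1\}$. The product is at most $0.82$.
3. If $H_2<H\le H_3$, take $\{k-1,k,k+1\}$. The product is at most $0.997$.
4. If $H>H_3$ and $k+3$ is not a peak, take $\{k-1,\dots,k+2\}$. The product is at most $0.86$.
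5. If $H>H_3$ and $k+3$ is a peak, then by (6) that peak falls under 1 or 2. Merge $\{k-1,k,k+1\}$ with its block. The product is at most $1.2\cdot0.83=0.996$.

The blocks are disjoint, by Lemma 2.1 and (6). Make each remaining late time a block by itself. Such a time is not a peak, so its factor is at most $1$, and it is at most $0.9$ if the time is low.

Of two consecutive times, at least one is low. So every block has length at most $6$ and product at most $1$, and of any two consecutive blocks one has product at most $0.997$. Since $\rho$ is bounded on $[0,R_*]$, the product $\prod_{j<k}\rho(\sigma_j)$ decays exponentially.

**Step 5: The principal mass.** Since $m_k(b)\le R$, the preceding steps and the hypothesis show that $s_k-m_k(b)\to0$ exponentially. Also $m_k(b)>0$ for all $k$, because $s_k\le R<b$.

For large $k$, if $m_k(b)\le a/2$ then $s_k\le a$, so $m_{k+1}(b)\ge m_k(b)$. Otherwise $m_{k+1}(b)\ge(b-R)^2a/2$. Hence $\inf_km_k(b)>0$. $\square$

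**Conclusion.** If $T$ is positive semidefinite, then $X\subset[1,b]$ and the last hypothesis of Lemma 2.2 is void. For $\gamma\mu\le3/2$, every orbit with $w_0^tCw_0\le\mu$ and $Pw_0\ne0$ then aligns. This includes the error-free case $T=I$.

## 3 An extension to indefinite errors and arbitrary initial weights

We first show that the last hypothesis of Lemma 2.2 always holds.

**Lemma 3.1.** *Along a trapped orbit, $m_k(c)\to0$ exponentially for every $c\in X$ with $c<1$.*

**Proof.** Let

$$M_k=\sum_{x\ge b-2/3}m_k(x),\qquad \eta=\max\big(c^3,\tfrac1{10}\big).$$

We will find $\tau<1$ such that, for all $k$,

$$(c-s_k)^2M_{k+1}\le\tau\max(M_k,\eta),\qquad (c-s_k)^2\eta\le\tau\max(M_k,\eta). \tag{7}$$

Then $W_k=m_k(c)\max(M_k,\eta)$ satisfies $W_{k+1}\le\tau W_k$. The lemma follows, since $m_k(c)\le W_k/\eta$.

**Step 1: The first inequality.** Write $s=s_k$. By (1),

$$M_{k+1}\le M_k\max\big(b-s,\ s-b+\tfrac23\big)^2 .$$

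If $s-a>2/3$, the maximum equals $s-a-\frac13\le\frac{13}{27}$, while $|s-c|\le\frac{49}{27}$. The product of these two bounds is less than $1$.

Otherwise the maximum equals $b-s$. For $s\ge c$ we have $(s-c)(b-s)\le(b-c)^2/4<1$. For $s<c$ we use $M_k\le s$ to get

$$(c-s)^2M_{k+1}\le b^2s(c-s)^2\le\tfrac{25}{27}c^3\le\tfrac{25}{27}\eta .$$

**Step 2: A lower bound for $M_k$ at a high time.** Let $k$ be high. Use the notation $l,h,p,q,E$ of Lemma 2.1 for the step from $k-1$ to $k$, and put $N=h-M_k$.

For $x\in X$ with $x<b-2/3$ we have $|x-l|\le r:=\max(1-p,\ p+\frac13)$. The definition of $e(x)$ therefore gives

$$N\le\frac{r^2E}{(1+p)^2-r^2}.$$

If $r=1-p$, then (3) gives $N\le(2a-1)/4\le\frac12$. If $r=p+\frac13$, then $r/(1+p)\le\frac{11}{15}$, so

$$N\le\tfrac65E\le\tfrac65(R-h)\le\tfrac{22}{45}(2a-1).$$

Since $h>a>1/2$, in both cases

$$M_k>\tfrac12,\qquad M_k\ge\min\big(h-\tfrac12,\ h-\tfrac65(R_*-h)\big). \tag{8}$$

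**Step 3: The second inequality.** At a low time, $|c-s_k|\le\max(c,\,a-c)<1$, which suffices. At a high time we show that $\eta(h-c)^2\le0.96\,M_k$.

If $\eta=1/10$, the left side is at most $(49/27)^2/10<0.48$, and (8) applies. Otherwise $\eta=c^3$ with $0<c<1$.

- For $\frac12<h\le\frac53$, we have $c^3(h-c)^2\le\frac49<0.48$.
- For $\frac53\le h\le R_*$, we have $c^3(h-c)^2\le(h-1)^2$. This bound is convex in $h$ and the minimum in (8) is concave, so it is enough to compare them at the endpoints. The comparisons are $\frac49\le0.96\cdot\frac89$ and $(\frac{71}{54})^2\le0.96\cdot\frac{98}{54}$, and both hold. $\square$

**Theorem 3.2.** *Let $C$ be symmetric positive definite and $T$ symmetric, with $\mu>0$. Suppose that $\gamma\mu\le3/2$ and $\gamma(\mu-\nu)<2$.*

*(a) The orbit of $w_0$ aligns whenever $Pw_0\neq0$ and*

$$w_0^tCw_0<\min\Big(\mu+\frac1\gamma,\ \nu+\frac2\gamma\Big).$$

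*(b) For Lebesgue almost every $w_0\in\mathbb R^n$, either $\|w_k\|\to\infty$ or the orbit aligns.*

*(c) Along an aligned orbit, $s_{k+1}-g(s_k)\to0$ exponentially. If $\gamma\mu\le1$, then every orbit in (a) converges to a principal eigenvector $w$ with $w^tCw=\mu$. So does every bounded orbit, apart from a null set of initial vectors.*

**Proof.** Note that $d+1>a$. Each orbit is of one of three types.

*Type A: $s_k\le a$ for some $k$.* The orbit is trapped from that time on. By Lemmas 2.2 and 3.1, it aligns provided $m_k(b)$ never vanishes.

*Type B: $s_k>a$ for all $k$, and $s_k<d+1$ for some $k$.* By (1),

$$s_{k+1}\le s_k\max(|b-s_k|,|s_k-d|)^2. \tag{9}$$

The maximum is a continuous function of $s_k$ and is less than $1$ on $(a,d+1)$. Hence $s_k$ eventually decreases to $a$. Since $|x-a|<1$ for $x\in X\setminus\{b\}$, the masses at these $x$ decay exponentially, and $m_k(b)\to a$. The orbit aligns.

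*Type C: $s_k\ge d+1$ for all $k$.* Then $m_k(d)$ is nondecreasing. Suppose $m_0(d)>0$. If $m_k(d)$ is unbounded, then $\|w_k\|\to\infty$. Otherwise (1) forces $s_k\to d+1$. The other masses then tend to zero, because $|x-d-1|<1$ for $d<x\le b$. So $m_k$ converges to the point $m^*$ with mass $d+1$ at $d$ and no other mass.

(a) The hypothesis says that $s_0<\min(b,d+1)$. By (9), $s_k$ decreases until the first low time, if there is one. From then on $s_k\le R<b$. So $m_k(b)$ never vanishes, and the orbit has type A or B.

(b) The conditions $m_0(b)=0$, $m_0(d)=0$, and $s_k=b$ for some $k$, each define a null set. For the last one, note that $s_k-b$ is a polynomial in $w_0$ which is nonzero at $w_0=0$. It remains to show that $m_k\to m^*$ only on a null set.

Let $\Psi$ be the polynomial map (1) on $\mathbb R^X$. Write $m=(y,v)$, where $y=m(d)$ and $v$ lists the other masses. At $m^*$ we have $\partial y'/\partial y=1+2(d+1)>1$ and $\partial v'/\partial y=0$, while $\partial v'/\partial v$ is diagonal with entries in $[0,1)$.

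By the mean value theorem, there are $\delta>0$, $\Lambda>1$ and a closed ball $D$ about $m^*$ with the following property. If two points of $D$ satisfy $\|\Delta v\|\le\delta|\Delta y|$, then so do their images, and $|\Delta y|$ grows by a factor of at least $\Lambda$. Thus each line parallel to the $y$-axis contains at most one point whose orbit stays in $D$. By Fubini's theorem, these points form a null set.

At a point whose only mass is $m(b)=s$, the Jacobian determinant of $\Psi$ is $(b-s)(b-3s)\prod_{x\ne b}(x-s)^2$. So this determinant is a nonzero polynomial, and preimages of null sets under $\Psi$ are null. The map $w\mapsto m$ also pulls back null sets to null sets, by polar coordinates in each eigenspace. This proves (b).

(c) The first claim follows from (1). Now let $b\le2$. It suffices to show that $s_k\to a$ for aligned orbits of type A, because $Pw_{k+1}=(b-s_k)Pw_k$ and this multiplier is eventually positive.

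The set $\Omega$ of limit points of $(s_k)$ is a compact subset of $(0,R]$, and $g(\Omega)=\Omega$. Let $\alpha=\min\Omega$ and $\omega=\max\Omega$. Since $g(s)>s$ on $(0,a)$, we have $\alpha=g(s')$ for some $s'\in[a,\omega]$. If $\omega=a$, this gives $\Omega=\{a\}$.

Suppose $\omega>a$. By Lemma 2.1, $b>3/2$, so $a>b/3$. Recall that $g$ decreases on $[b/3,b]$. Hence $\alpha\ge g(\omega)\ge g(R)\ge b/3$, where the last inequality is equivalent to $(4b^2-9)(9-2b^2)\ge0$. It follows that $\omega\le g(\alpha)\le g(g(\omega))$. But with $t=b-\omega\in(0,1)$,

$$\sqrt{g(g(\omega))/\omega}=1+(t^2-1)(t^2-bt+1)<1,$$

because $b\le2$. This is a contradiction. $\square$

The radius in (a) is optimal. If $s_0=b$, then $Pw_1=0$. If $m_0(d)>d+1$, the orbit escapes.

The condition on $\mu-\nu$ cannot be dropped, even for $\gamma\mu<1$. If $\nu<\mu$, the differential at the principal fixed point has the eigenvalue $1-\gamma(\mu-\nu)$. For example, let $T$ be the $2\times2$ matrix with diagonal entries $1/4$ and off-diagonal entries $3/4$. Let $C$ have eigenvalues $1$ and $4$ on $(1,1)^t$ and $(1,-1)^t$. Then $\mu=1$ and $\nu=-2$, and the fixed point is unstable for $\gamma=0.9$.

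## 4 Error matrices and output performance

The three error models of [EH] use symmetric nonnegative matrices $T$ with row sums $1$ and diagonal entries $Q$. The inputs have $C=\mathrm{diag}(\lambda,1,\dots,1)$ with $\lambda>1$, so $\mu\le\lambda$.

By Gershgorin's theorem, such a $T$ is positive semidefinite when $Q\ge1/2$. In the model with equal leaks to all synapses, it is positive semidefinite exactly when $Q\ge1/n$.

In these cases (H) reduces to $\gamma\mu\le3/2$, and it holds whenever $\gamma\le3/(2\lambda)$. Suppose $\mu$ is simple and $w_0$ is as in Theorem 3.2(a). Then the angle between the line of $w_k$ and the principal axis of $C$ converges to the output error $\theta$ studied in [EH]. Raising the learning rate to one and a half times the stability limit therefore does not change the limiting performance.

The length of the weights can behave very differently. At $\gamma\mu=3/2$ we have $g=G$, and the third iterate satisfies $G^3(0.69)>0.72$ and $G^3(0.70)<0.70$. So $g$ has a cycle of period three. By the theorem of Li and Yorke [LY], a continuous interval map with such a cycle has cycles of all periods and uncountably many orbits that are not asymptotically periodic.

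## 5 Loss of alignment at higher learning rates

Take $n=2$, $\gamma=1$, and

$$T=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.$$

For $1<c<b$, let $C$ have eigenvalues $b-1$ and $2(c-1)$ on $(1,1)^t$ and $(1,-1)^t$. Then $X=\{c,b\}$. In the coordinates $s$ and $\varepsilon=m(c)$, the map (1) becomes

$$s'=g(s)-\varepsilon\left[(b-s)^2-(c-s)^2\right],\qquad \varepsilon'=\varepsilon(c-s)^2. \tag{10}$$

A cycle with $0<\varepsilon<s$ gives a bounded orbit that stays at a positive angle from the principal axis.

**Lemma 5.1.** *Let $s_0,\dots,s_{r-1}\in(0,b)$ be a cycle of $g$ with multiplier different from $1$, and put $\pi(x)=\prod_i(x-s_i)$. Suppose that $c_0\in(1,b)$ satisfies $|\pi(c_0)|=1$ and $\pi'(c_0)\ne0$. Then, for each small $\varepsilon>0$, there is a $c$ near $c_0$ for which (10) has an $r$-cycle through a point $(s,\varepsilon)$ near $(s_0,0)$.*

*Put $\varepsilon_i=\prod_{j<i}(c_0-s_j)^2$, and define $\delta_i$ by*

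$$\delta_{i+1}=g'(s_i)\delta_i-\varepsilon_i\left[(b-s_i)^2-(c_0-s_i)^2\right],\qquad \delta_r=\delta_0 .$$

*If the multiplier is $0$ and $\sum_{i<r}\delta_i/(c_0-s_i)>0$, then these cycles are attracting.*

**Proof.** Write the $r$-th iterate of (10) as $(S,\varepsilon V)$, where $S$ and $V$ are polynomials in $(s,\varepsilon,c)$. By the implicit function theorem, the equation $S=s$ has a solution $s=\bar s(\varepsilon,c)$ near $s_0$. Put $\bar V(\varepsilon,c)=V(\bar s,\varepsilon,c)$. Since $\bar V(0,c)=\pi(c)^2$, the equation $\bar V=1$ has a solution $c=c(\varepsilon)$ near $c_0$. This gives the cycles.

The number $\delta_i$ is the $\varepsilon$-derivative, at $(0,c_0)$, of the first coordinate of the $i$-th iterate of $(\bar s,\varepsilon)$. Under the additional hypotheses, therefore,

$$\partial_\varepsilon\bar V(0,c_0)=-2\sum_{i<r}\frac{\delta_i}{c_0-s_i}<0 .$$

The Jacobian $J$ of the $r$-th iterate at the new cycle has one real eigenvalue near $0$ and one near $1$. Moreover,

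$$\det(J-I)=\varepsilon\,(\partial_sS-1)\,\partial_\varepsilon\bar V>0 .$$

So the eigenvalue near $1$ is less than $1$. $\square$

**Theorem 5.2.** *For the matrix $T$ above and $\gamma=1$, each of the following occurs for some positive definite $C$ with $\gamma(\mu-\nu)<2$.*

*(i) $\gamma\mu=1.53$, and some $w_0$ satisfying the conditions in part (a) of Theorem 3.2 has a bounded orbit that does not align.*

*(ii) $1.54<\gamma\mu<1.55$, and there is a nonempty open set of such $w_0$.*

**Proof.** The function $\log|\pi|$ is concave between consecutive zeros. So if $\pi$ has no zero in $[1,c_1]$ and $|\pi(1)|<1<|\pi(c_1)|$, there is a $c_0\in(1,c_1)$ with $|\pi(c_0)|=1$ and $\pi'(c_0)\ne0$.

(i) Let $b=2.53$. The first three iterates of $0.66$ and of $0.661$ are, to five decimals,

$$2.30795,\ 0.11379,\ 0.66433\qquad\text{and}\qquad 2.30898,\ 0.11279,\ 0.65904 .$$

Hence $g$ has a 3-cycle with

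$$s_0\in(0.66,\,0.661),\quad s_1\in(2.3079,\,2.3090),\quad s_2\in(0.1127,\,0.1138).$$

Its multiplier is negative, since $g'(s)=(b-s)(b-3s)$. We have $|\pi(1)|<0.4$ and

$$|\pi(1.68)|>1.019\cdot0.6279\cdot1.5662>1 .$$

The first part of Lemma 5.1 applies.

(ii) The fourth iterate of the critical point $b/3$ exceeds $1.06$ at $b=2.54$, and is below $0.80$ at $b=2.55$. So for some $b\in(2.54,2.55)$, the point $s_0=b/3$ lies on a 4-cycle with multiplier $0$. For this $b$ we have $b-s_1\in(0.093,\,0.113)$ and

$$s_0\in(0.84,0.85),\quad s_1\in(2.42,2.46),\quad s_2\in(0.02,0.032),\quad s_3\in(0.12,0.21).$$

Thus $|\pi(1)|<0.21$ and $|\pi(1.5)|>0.65\cdot0.92\cdot1.46\cdot1.29>1$. Choose $c_0\in(1,1.5)$ as above. Then $\varepsilon_2\le((s_1-s_0)/2)^4<0.44$ and $\varepsilon_3<1$. The signs of the $\delta_i$ follow in order.

- Since $g'(s_0)=0$, we get $\delta_1<-(1.69^2-0.66^2)<-2.4$.
- Since $g'(s_1)<-0.43$ and $s_1-c_0>b-s_1$, we get $\delta_2>1$.
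- Since $g'(s_2)>6$ and $(b-s_2)^2<6.5$, we get $\delta_3>3$.
- Since $g'(s_3)>4$ and $(b-s_3)^2<6$, we get $\delta_0=\delta_4>0$.

Every term $\delta_i/(c_0-s_i)$ is positive, so Lemma 5.1 gives an attracting cycle with $0<\varepsilon<s$. The preimage of its basin under $w\mapsto(s,\varepsilon)$ is open and nonempty.

In both examples $\gamma(\mu-\nu)=b-c<2$. Each cycle has a point with $s<0.12$, which lies in the ball of Theorem 3.2(a). $\square$

## 6 Discussion and conclusions

The bound $\gamma\mu<1$ of [EH] governs the stability of the length of the weight vector. The direction tolerates a larger learning rate. Provided $\gamma(\mu-\nu)<2$, it is learned up to $\gamma\mu=3/2$ from almost every start that does not escape, whatever the size of the network. This range includes rates at which the length can be chaotic.

The mechanism that ends this regime is visible in section 5. When the weights become large, the normalizing term nearly erases the principal component, while an intermediate component survives. At high enough rates the following steps no longer repair the loss.

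Theorems 3.2 and 5.2 locate the best universal constant in $[1.5,\,1.53]$ for statement (a), and in $[1.5,\,1.55]$ for statement (b). The exact values remain open. All our results concern the averaged rule, and we make no claim about the rule driven by individual random inputs.

## References

[A] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. 11, pp 1–16 (1959)

[CB] L. Chen, J. Bruna, *Beyond the edge of stability via two-step gradient updates*, arXiv:2206.04172

[EH] *An extended Hebbian model of unsupervised learning*, preprint (March 17, 2006)

[G] A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, Q. Qu, *Learning dynamics of deep linear networks beyond the edge of stability*, arXiv:2502.20531

[H] T. Hofmann, *The map behind the flow: finite-step gradient descent as a dynamical system*, arXiv:2607.04993

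[LM] S. Liang, G. Montúfar, *Gradient descent with large step sizes: chaos and fractal convergence region* (2026)

[LY] T.-Y. Li, J. A. Yorke, *Period three implies chaos*, Amer. Math. Monthly 82, pp 985–992 (1975)

[M] J. Moon, *State-dependent Lyapunov analysis of rank-1 matrix factorization*, arXiv:2604.26993

[O] E. Oja, *A simplified neuron model as a principal component analyzer*, J. Math. Biol. 15, pp 267–273 (1982)

[Ra] A. Rădulescu, *Input statistics and Hebbian crosstalk effects*, arXiv:1208.2100

[RA] A. Rădulescu, P. Adams, *Hebbian crosstalk and input segregation*, arXiv:1207.7257

[RCA] A. Rădulescu, K. Cox, P. Adams, *Hebbian inspecificity in the Oja model*, arXiv:0801.1931

[YHM] W.-Y. Yan, U. Helmke, J. B. Moore, *Global analysis of Oja's flow for neural networks*, IEEE Trans. Neural Networks 5, pp 674–683 (1994)

[YYLT] Z. Yi, M. Ye, J. C. Lv, K. K. Tan, *Convergence analysis of a deterministic discrete time system of Oja's PCA learning algorithm*, IEEE Trans. Neural Networks 16, pp 1318–1328 (2005)

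[Z] P. J. Zufiria, *On the discrete-time dynamics of the basic Hebbian neural network node*, IEEE Trans. Neural Networks 13, pp 1342–1352 (2002)
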